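\documentclass[11pt,letterpaper]{article}

\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\gps}{\gamma_{ps}}
\newcommand{\one}{\mathbf{1}}

\title{An Elementary Analysis of Offline Third-Person Imitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zweig and Bruna showed that a spectral algorithm can transfer a policy between isomorphic Markov Decision Processes after watching one state-only trajectory of polynomial length. We give a short, self-contained proof of their theorem, for the same algorithm and under the same hypotheses. The only perturbation result it quotes is Weyl's inequality, and it quotes no concentration theorem. It also gives a smaller polynomial, with explicit constants.
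\end{abstract}

\section{Introduction}

A policy is tied to the names of the states on which it is defined. If an environment reappears with its states renamed, an agent that knows both the dynamics and the expert's policy must still work out which state is which. \citet{zweig2020} study this tabular form of third-person imitation. Their main result (Theorem 4.10 of the arXiv version) says that, under a spectral asymmetry condition, the frequently visited states can be identified from a polynomial number of observed transitions, and that this is enough to imitate well.

The original proof adapts two Markov chain estimation theorems, one for the transition matrix and one for the stationary distribution. It carries both errors through a triple matrix product. It then uses the Hoffman--Wielandt, Cauchy interlacing and Davis--Kahan theorems to show that the empirical matrix inherits the asymmetry condition, so that a noiseless recovery result applies. The policy difference lemma converts recovery into a loss bound. We replace this with three direct calculations:
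\begin{itemize}
\item For \textbf{alignment} (Lemma~\ref{lem:match}), expanding one squared Frobenius norm controls all singular vectors at once. No asymmetry property of the empirical matrix is needed.
\item For \textbf{imitation} (Lemma~\ref{lem:loss}), we subtract the flow equations of two occupancy measures. Value functions play no part.
\item For \textbf{estimation} (Lemma~\ref{lem:conc}), every statistic used by the algorithm is the frequency of a set of transitions. A single tail bound, proved by a scalar recursion, covers them all.
\end{itemize}

\paragraph{A Motivating Example:}
A robot has a map of a warehouse and a good routing policy, but the floor markers have been renumbered. It receives a log of the markers passed by a correctly configured robot. Counting consecutive pairs in the log gives a noisy, shuffled copy of a traffic table that it can compute from its map. The task is to undo the shuffle on the busy markers. Mistakes on the others cost little, provided their total traffic is small.

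\paragraph{Summary of Contributions:}
Our contribution is a simpler proof of the full offline guarantee (Theorem~\ref{thm:main}). As a by-product, the term $n^8/(\alpha^8\beta^8t^3)$ in the sample size obtained from the original proof becomes $n^3/(\alpha^2\beta^2t^2)$. Here $n$ states have occupancy at least $t$, and $\alpha,\beta$ measure asymmetry. Remark~\ref{rem:dimension} also removes the logarithmic dependence on the total number of states.

\section{Setup}

\subsection{Preliminaries}

The source MDP has finite state and action sets $S$ and $A$, dynamics $P$, initial distribution $p_0$ and discount $\gamma\in[0,1)$. The target MDP has states $\hat S$, and is a copy of the source under an unknown bijection $\pi_*:\hat S\to S$.

We view $P$ as a column-stochastic matrix taking distributions on $S\times A$ to distributions on $S$. A policy $\phi$ is a column-stochastic matrix $\Phi$ in the other direction, with $(\Phi x)(i,a)=\phi(a|i)x_i$. Its occupancy measure is $\rho(i,a)=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr(s_k=i,a_k=a)$, and $\mu$ denotes the state marginal of $\rho$. Splitting off the term $k=0$ gives the flow equations
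\begin{equation}\label{eq:flow}
\rho=\Phi\mu,\qquad \mu=(1-\gamma)p_0+\gamma P\rho .
\end{equation}

We write $\sigma_1(K)\ge\sigma_2(K)\ge\cdots$ for the singular values of a real square matrix $K$. Weyl's inequality \citep[Section 7.3]{horn2013} states that
\begin{equation}\label{eq:weyl}
|\sigma_j(K)-\sigma_j(\hat K)|\le\|K-\hat K\|_{op}\le\|K-\hat K\|_F\quad\text{for all }j.
\end{equation}

\subsection{Observation Setting}

The learner knows the source MDP and a policy $\phi$. An expert plays $\phi_*(\cdot|\hat s)=\phi(\cdot|\pi_*(\hat s))$ in the target. It starts from the initial distribution and is reset to that distribution with probability $1-\gamma$ at each step. The learner sees the visited states $X_1,\dots,X_m$, but no actions, and returns a target policy $\hat\phi$.

\subsection{Imitation Objective}

The loss is $\ell(\hat\phi)=\|\rho_{\phi_*}-\rho_{\hat\phi}\|_1$, with both occupancy measures taken in the target. This is total variation in the normalization of \citet{zweig2020}, namely the supremum of $\langle\rho_{\phi_*}-\rho_{\hat\phi},c\rangle$ over $\|c\|_\infty\le1$.

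\section{Related Work}

Third-person imitation was introduced by \citet{stadie2017}. The closest work is \citet{zweig2020}, which contains the algorithm, the occupancy threshold, the theorem, and the only earlier proof of it that we know. From that proof we keep the separation between permutation matrices, the Cauchy--Schwarz bound on coordinate sums of singular vectors, and the comparison of $p_0$ with $\mu$. Matching by eigenvectors goes back to \citet{umeyama1988}, and the friendliness condition to \citet{aflalo2015}.

Our calculations also have precedents. Expanding a Frobenius norm with doubly stochastic weights is the device of \citet{hoffman1953}. Inequality~\eqref{eq:expand}, which we derive that way, is a coordinate form of an inequality of \citet{araki1981} as refined by \citet{kittaneh1986}. Lemma~\ref{lem:loss} is a standard type of occupancy perturbation bound; see for example \citet{achiam2017}.

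For concentration, the original proof relies on \citet{wolfer2019a,wolfer2019b}, who work with the pseudospectral gap of \citet{paulin2015}. Elementary tail bounds for Markov chains were given by \citet{healy2008} and \citet{chung2012}. We follow the method of \citet{huang2024}, who shift the summation window by one step and apply a Poincar\'e inequality of the kind studied by \citet{chatterjee2023}. We adapt their argument to transitions and reduce its recursion step to one covariance identity.

\section{Offline Imitation}

\subsection{Markov Chain Alignment}

For the analysis, we name each target state after its image under $\pi_*$. Then $\hat S=S$, $\phi_*=\phi$, and the permutation to be recovered is the identity. Nothing is lost, because the labels affect the algorithm only through its arbitrary choices, and our arguments hold for all such choices.

The observations now form a Markov chain with $X_1\sim p_0$ and transition matrix
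\[
M=\Phi^T\big((1-\gamma)p_0\one^T+\gamma P\big)^T .
\]
By \eqref{eq:flow}, $\mu$ is stationary for $M$, and $p_0\le\mu/(1-\gamma)$ entrywise. The chain therefore stays in the support of $\mu$, where the resets make it ergodic. Let $D=\mathrm{diag}(\mu)$. The matrix $Q=DM$ is the law of a stationary transition, and both of its marginals equal $\mu$.

For a threshold $t>0$, put $I_t=\{i:\mu_i\ge t\}$ and $g=\min_i|\mu_i-t|$. With a subscript $t$ denoting restriction to $I_t$, the rescaled transition matrix is $L_t=D_t^{1/2}M_tD_t^{-1/2}$. Its entries are
\begin{equation}\label{eq:L}
(L_t)_{ij}=\frac{Q_{ij}}{\sqrt{\mu_i\mu_j}}\in[0,1].
\end{equation}

\subsection{Symmetry with approximation}

Every singular value decomposition $U\Sigma V^T$ below has its singular values in decreasing order and its signs chosen so that $V^T\one\ge0$.

\begin{definition}[Friendly matrix]
A matrix $K=U\Sigma V^T$ is \emph{$(\alpha,\beta)$-friendly} if consecutive singular values differ by more than $\alpha$ and every entry of $V^T\one$ exceeds $\beta$.
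\end{definition}

Decreasing $\alpha$ or $\beta$ preserves this property, so we take $\alpha,\beta\in(0,1]$.

\begin{lemma}\label{lem:match}
Let $K=U\Sigma V^T$ be an $(\alpha,\beta)$-friendly $n\times n$ matrix, and let $\hat K=\hat U\hat\Sigma\hat V^T$ satisfy $\|K-\hat K\|_F\le\alpha\beta/(3\sqrt n)$. Then the identity is the unique minimizer of $\|\hat V-\Pi^TV\|_F$ over permutation matrices $\Pi$.
\end{lemma}

\begin{proof}
We may assume $n\ge2$. The matrices $Y=V^T\hat V$ and $Z=U^T\hat U$ are orthogonal, so their rows and columns are unit vectors. Since $2Y_{ij}Z_{ij}\le Y_{ij}^2+Z_{ij}^2$,
\begin{equation}\label{eq:expand}
\|K-\hat K\|_F^2=\sum_i\sigma_i^2+\sum_j\hat\sigma_j^2-2\sum_{i,j}\sigma_i\hat\sigma_jY_{ij}Z_{ij}
\ \ge\ \sum_{i,j}(\sigma_i-\hat\sigma_j)^2\,\frac{Y_{ij}^2+Z_{ij}^2}{2}.
\end{equation}
For $i\ne j$, \eqref{eq:weyl} gives $|\sigma_i-\hat\sigma_j|\ge2\alpha/3$. Hence
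\[
\sum_j(1-Y_{jj}^2)=\sum_{i\ne j}Y_{ij}^2\le\frac{9}{2\alpha^2}\|K-\hat K\|_F^2\le\frac{\beta^2}{2n}.
\]
The columns $v_j$ of $V$ and $\hat v_j$ of $\hat V$ satisfy $\|v_j-Y_{jj}\hat v_j\|_2^2=1-Y_{jj}^2$. By Cauchy--Schwarz, $Y_{jj}\one^T\hat v_j\ge\one^Tv_j-\beta/\sqrt2>0$. As $\one^T\hat v_j\ge0$, this forces $Y_{jj}>0$, and so
\[
\|\hat V-V\|_F^2=2\sum_j(1-Y_{jj})\le2\sum_j(1-Y_{jj}^2)\le\frac{\beta^2}{n}<1 .
\]
Any $\Pi\ne I$ has $\|V-\Pi^TV\|_F=\|I-\Pi^T\|_F\ge2$, and therefore $\|\hat V-\Pi^TV\|_F>1$.
\end{proof}

The next lemma bounds the cost of acting wrongly on the states that are left unmatched.

\begin{lemma}\label{lem:loss}
If $\hat\phi(\cdot|i)=\phi(\cdot|i)$ for all $i\in I_t$, then $\ell(\hat\phi)\le2\mu(S\setminus I_t)/(1-\gamma)$.
\end{lemma}

\begin{proof}
Let $\rho'$ be the occupancy measure of $\hat\phi$. Subtracting the two instances of \eqref{eq:flow} gives
\[
\rho-\rho'=(\Phi-\hat\Phi)\mu+\gamma\hat\Phi P(\rho-\rho').
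\]
The matrix $\hat\Phi P$ is column-stochastic, so $\|\rho-\rho'\|_1\le2\mu(S\setminus I_t)+\gamma\|\rho-\rho'\|_1$.
\end{proof}

\subsection{Approximate Symmetry Algorithm}

Algorithm~\ref{alg:ppl} is the algorithm of Zweig and Bruna, written in terms of transition frequencies. Their empirical chain is $\hat M_{ij}=\hat Q_{ij}/\hat\mu_i$, so their estimator $\hat D_t^{1/2}\hat M_t\hat D_t^{-1/2}$ is exactly the matrix $\hat L_t$ below. If $|\hat I_t|\ne|I_t|$, the output may be arbitrary.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{$P,\phi,\gamma,p_0,t$ and $X_1,\dots,X_m$}
Compute $\mu$, $I_t$ and $L_t$ from the source MDP\;
$\hat Q_{ij}\gets|\{s<m:(X_s,X_{s+1})=(i,j)\}|/(m-1)$ and $\hat\mu_i\gets\sum_j\hat Q_{ij}$\;
$\hat I_t\gets\{i:\hat\mu_i\ge t\}$ and $\hat L_t\gets\big(\hat Q_{ij}/\sqrt{\hat\mu_i\hat\mu_j}\big)_{i,j\in\hat I_t}$\;
Decompose $L_t=U\Sigma V^T$ and $\hat L_t=\hat U\hat\Sigma\hat V^T$\;
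By the Hungarian method, find a bijection $\hat I_t\to I_t$ whose matrix $\Pi$ minimizes $\|\hat V-\Pi^TV\|_F$\;
Extend it in any way to a bijection $\pi:\hat S\to S$\;
\Return{$\hat\phi(\cdot|\hat s)=\phi(\cdot|\pi(\hat s))$}\;
\caption{Permuted Policy Learning \citep{zweig2020}}\label{alg:ppl}
\end{algorithm}

\begin{definition}[Pseudospectral gap]
With $M$ and $D$ restricted to the support of $\mu$, let $M^*=D^{-1}M^TD$ and
\[
\gps=\max_{k\ge1}\frac{1-\lambda_2\big((M^*)^kM^k\big)}{k}\in(0,1],
\]
where $\lambda_2$ is the second largest eigenvalue, taken to be $0$ if the support is a single state.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1]$ and $t>0$, with $g>0$ and $n=|I_t|\ge1$. Suppose that $L_t$ is $(\alpha,\beta)$-friendly and that
\begin{equation}\label{eq:m}
m\ge1+\frac{68}{\gps\,\epsilon^2}\log\frac{4|S|^2}{(1-\gamma)\delta},
\qquad\text{where}\quad
\epsilon=\min\Big\{g,\ \frac{\alpha\beta t}{9n^{3/2}}\Big\}.
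\end{equation}
Then, with probability at least $1-\delta$, Algorithm~\ref{alg:ppl} matches every state of $I_t$ correctly, and
\[
\ell(\hat\phi)\le\frac{2\mu(S\setminus I_t)}{1-\gamma}\le\frac{2t|S|}{1-\gamma}.
\]
On the same event, $\hat\phi=\phi_*$ if $\min_i\mu_i>t$.
\end{theorem}

This contains the theorem of Zweig and Bruna. They assert a loss of at most $2t|S|/(1-\gamma)^2$, with exact recovery when $\min_i\mu_i>t$, for a sample size polynomial in
\[
\frac1\alpha,\quad\frac1\beta,\quad\frac1t,\quad|I_t|,\quad\frac1g,\quad\frac1{\gps},\quad\log\frac1{1-\gamma},\quad\log|S|,\quad\log\frac1\delta .
\]
Their extra factor $1/(1-\gamma)$ in the loss corresponds to measuring unnormalized values, that is, $\ell/(1-\gamma)$, so that reading is covered too. The excluded cases are vacuous. If $\delta=0$ or $g=0$, their sample size is infinite. If $I_t$ is empty, every policy meets the loss bound, because $\ell\le2$.

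\begin{proof}[Proof sketch]
At the sample size \eqref{eq:m}, all entries of $\hat Q$ and $\hat\mu$ are accurate to within $\epsilon$. Hence $\hat I_t=I_t$, and by \eqref{eq:L} all entries of $\hat L_t$ are accurate to within $3\epsilon/t$. Lemmas~\ref{lem:match} and~\ref{lem:loss} then apply. Appendix~\ref{app:proof} gives the complete argument.
\end{proof}

\section{Conclusion and Future Work}

The offline guarantee follows from entrywise accuracy of the transition frequencies and two short deterministic inequalities. We do not claim that the exponents in \eqref{eq:m} are optimal. Our tail bound ignores the small variance of rare transitions, and a variance-sensitive version may improve the dependence on $n$ and $t$.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

We regard $Q$ and $\hat Q$ as probability measures on $S\times S$, and write $N=m-1$.

\begin{lemma}\label{lem:conc}
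For every $B\subseteq S\times S$ and $\epsilon\in(0,1]$,
\[
\Pr\big(|\hat Q(B)-Q(B)|\ge\epsilon\big)\le\frac{2}{1-\gamma}\,e^{-N\gps\epsilon^2/68}.
\]
\end{lemma}

\begin{proof}
Since $p_0\le\mu/(1-\gamma)$, it suffices to prove the bound without the factor $1/(1-\gamma)$ for a chain with $X_1\sim\mu$.

Let $\|\cdot\|$ be the norm of $L^2(\mu)$. On this space $M$ is a contraction by Jensen's inequality, its adjoint is $M^*$, and both fix the constants. Let $k$ attain the maximum defining $\gps$. If $h$ has mean zero, then $\|M^kh\|\le\sqrt{1-k\gps}\,\|h\|\le(1-k\gps/2)\|h\|$. By telescoping,
\begin{equation}\label{eq:poincare}
\frac{\gps}{2}\|h\|\le\frac1k\|h-M^kh\|\le\|h-Mh\|.
\end{equation}

Fix $\lambda$ with $|\lambda|\le\gps/8$, and define
\[
F_r=\one_B(X_r,X_{r+1})-Q(B),\qquad
h_s(i)=E\big[e^{\lambda(F_1+\dots+F_s)}\mid X_1=i\big],\qquad
a_s=E\,h_s(X_1).
\]
We will use $|e^z-1|\le2|z|$ and $e^z\le1+z+z^2$ for $|z|\le1$. By the Markov property, $Mh_s$ is the same conditional expectation as $h_s$, with $F_1$ replaced by $F_{s+1}$. Since $|F_{s+1}-F_1|\le1$, we get $|h_s-Mh_s|\le2|\lambda|h_s$ pointwise. Applying \eqref{eq:poincare} to $h_s-a_s$ gives
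\[
\|h_s-a_s\|\le\frac{4|\lambda|}{\gps}\big(a_s+\|h_s-a_s\|\big),
\qquad\text{and hence}\qquad
\|h_s-a_s\|\le\frac{8|\lambda|}{\gps}\,a_s .
\]
Now condition on the first transition. Since $E\,h_s(X_2)=a_s$ and $EF_1=0$,
\begin{align*}
a_{s+1}=E\big[e^{\lambda F_1}h_s(X_2)\big]
&=a_s\,Ee^{\lambda F_1}+E\big[(e^{\lambda F_1}-1)(h_s(X_2)-a_s)\big]\\
&\le(1+\lambda^2)a_s+2|\lambda|\,\|h_s-a_s\|\ \le\ e^{17\lambda^2/\gps}a_s .
\end{align*}
As $a_0=1$, we conclude that $E\,e^{\lambda N(\hat Q(B)-Q(B))}=a_N\le e^{17N\lambda^2/\gps}$. Markov's inequality with $\lambda=\pm\gps\epsilon/34$ bounds each tail by $e^{-N\gps\epsilon^2/68}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Note that $\epsilon\le t/9$ and $t\le1$. Apply Lemma~\ref{lem:conc} to the sets $\{(i,j)\}$ and $\{i\}\times S$, of which there are at most $2|S|^2$. By \eqref{eq:m} and a union bound, with probability at least $1-\delta$,
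\[
|\hat Q_{ij}-Q_{ij}|<\epsilon\quad\text{and}\quad|\hat\mu_i-\mu_i|<\epsilon\qquad\text{for all }i,j .
\]
Assume this event. Since $\epsilon\le g$, we have $\hat I_t=I_t$.

Fix $i,j\in I_t$, and let $r$ be the geometric mean of $\hat\mu_i/\mu_i$ and $\hat\mu_j/\mu_j$. Both ratios are within $\epsilon/t\le1/9$ of $1$, and hence so is $r$. By \eqref{eq:L},
\[
r\,\big|(\hat L_t-L_t)_{ij}\big|=\bigg|\frac{\hat Q_{ij}-Q_{ij}}{\sqrt{\mu_i\mu_j}}+(1-r)(L_t)_{ij}\bigg|\le\frac{2\epsilon}{t}.
\]
Thus $\|\hat L_t-L_t\|_F\le3n\epsilon/t\le\alpha\beta/(3\sqrt n)$. By Lemma~\ref{lem:match}, the algorithm selects the identity on $I_t$, so $\hat\phi$ and $\phi$ agree there. Lemma~\ref{lem:loss} and $\mu(S\setminus I_t)\le t|S|$ give the loss bound. If $\min_i\mu_i>t$, then $I_t=S$ and $\hat\phi=\phi_*$.
\end{proof}

\begin{remark}\label{rem:dimension}
The theorem also holds with $12/t^2$ in place of $4|S|^2$ in \eqref{eq:m}. Each state outside $I_t$ has mass at most $t-\epsilon$. Start with these states as singleton groups, and merge two groups whenever their union has mass at most $t-\epsilon$. At the end, at most one group has mass at most $(t-\epsilon)/2$, so there are at most $1+2/(t-\epsilon)\le4/t$ groups.

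Apply Lemma~\ref{lem:conc} to $C\times S$ for each group $C$, and to $\{(i,j)\}$ and $\{i\}\times S$ only for $i,j\in I_t$. Since $n\le1/t$, these are at most $6/t^2$ sets. On the resulting event, each state $i$ in a group $C$ has $\hat\mu_i\le\hat\mu(C)<t$. So again $\hat I_t=I_t$, and the rest of the proof is unchanged.
\end{remark}

\end{document}
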